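# Learning-based Optimal Admission Control for Loss Systems with General Arrival and Service Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotically optimal regret of admission control in a $k$-server loss system whose inter-arrival and service distributions are both unknown. The dispatcher sees only the arrival times and the occupancy at those times. Singh, Shekhar and Subramanian (2026) found the optimal coefficient of $\log n$, where $n$ is the number of arrivals, for Poisson arrivals and exponential service. We remove both assumptions and require only that service times have a finite mean. The coefficient is governed by a Kullback–Leibler divergence between service distributions that are interval-censored by the arrivals. One horizon-free policy attains it when jobs are unprofitable. When they are profitable, the same policy forgoes at most a prescribed $\varepsilon$ admissions in expectation, at every horizon. This holds for every renewal process whose inter-arrival times can be arbitrarily short. For every other renewal process, linear regret is unavoidable.

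## 1 INTRODUCTION

Loss systems describe services that must either start a request at once or turn it away, such as circuits, parking spaces and cloud instances. One reason for their wide use is that Erlang's blocking formula depends on the service distribution only through its mean [Kelly, 2011]. The sharp results on *learning* to control these systems, by contrast, assume exponential service.

We consider the problem posed by Adler et al. [2022]. There are $k$ servers and no waiting room. An admitted job with service time $S$ earns $R-cS$, so admission pays when the mean service time is below $\theta:=R/c$. The dispatcher observes neither rewards nor departure times. It sees only how many servers are busy when a job arrives.

For Poisson arrivals of rate $\lambda$ and exponential service of rate $\mu<1/\theta$, Singh et al. [2026, Theorem 2.2] proved that every uniformly efficient policy has regret at least

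$$
\frac{(c/\mu-R)\,(1+o(1))\log n}{(1+\lambda/\mu)\;\mathbb E_{T\sim\mathrm{Exp}(\lambda)}\big[d(e^{-\mu T}\,\|\,e^{-T/\theta})\big]},\tag{1}
$$

where $d$ is the Bernoulli Kullback–Leibler (KL) divergence. They matched (1) when $n$ is known. Their horizon-free policy has an $O(\log\log n)$ bound when jobs are profitable, and its analysis loses a constant factor when they are not.

Three obstacles arise for general distributions. First, departures are anonymous. A drop in occupancy does not say which job left, and this matters once service has memory. Serving jobs one at a time removes the ambiguity, but turns away jobs that may be profitable. Second, the profitable distributions form an infinite-dimensional set, which includes heavy tails and is observed through an unknown censoring mechanism. Third, the occupancy is no longer Markov. When every service time exceeds every inter-arrival time, it is not even evident that the system empties.

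**Contributions:** Section 2 proves a lower bound for arbitrary renewal arrivals and an arbitrary model of service distributions (Theorem 2.2). It contains (1) as a special case. If the shape of the service distribution is unknown, the bound is strictly larger than (1) at every exponential instance. Section 3 gives a matching policy that knows neither the horizon nor the arrival distribution (Theorem 3.3). It loses at most $\varepsilon$ admissions in expectation, uniformly over profitable instances (Theorem 3.2). Section 4 shows that our one condition on the arrivals is necessary and sufficient for learning in the unrestricted model (Theorem 4.1).

**Related Work:** The closest papers are Adler et al. [2022] and Singh et al. [2026]. From the first we take the device of updating only when the system is empty. From the second we take the view of admission control as a one-sided sequential test. Cohen et al. [2024] and Weber et al. [2024] study other admission problems with exponential service. Service distributions have also been estimated from occupancy data, without control; see Goldenshluger [2015] and the survey of Asanjarani et al. [2021].

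Our lower bound uses the change of measure of Lai and Robbins [1985] and Burnetas and Katehakis [1996], in the form given by Garivier et al. [2019]. Honda and Takemura [2010, 2015] attain the bandit bound for bounded rewards and for light-tailed rewards bounded above. Ramdas [2026] characterizes the bandit models in which it is attainable. Optimal rates for testing general i.i.d. hypotheses are studied by Ram and Ramdas [2026a,b] and Degenne and Serré [2026]. These recent papers show that guarantees uniform over the null can change the optimal constant, a distinction we also need. In all of these bandit and testing models, samples are observed individually and do not obscure one another.

Our statistic divides a mixture likelihood by a maximized null likelihood, as in universal inference [Wasserman et al., 2020]. We analyze it by the covering method of Wald [1949] and Kiefer and Wolfowitz [1956]. Suspending an action for a time exponential in the log-evidence against it is in the spirit of Honda and Takemura [2010], and the discount $1/(j(j+1))$ below also appears in Ramdas [2026]. Here the suspension has a second purpose: it isolates a job, so that its departure can be identified.

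### 1.1 PROBLEM FORMULATION

Our notation is as follows.

1. Arrival $t\ge0$ occurs at time $\sigma_t=T_1+\dots+T_t$. It finds $N_t$ busy servers, with $N_0=0$. A job finishing exactly at $\sigma_t$ is not counted.
2. $A_t\in\{0,1\}$ indicates admission, which requires $N_t<k$. A policy chooses $A_t$ from the history $\mathcal H_t=(N_0,A_0,T_1,\dots,T_t,N_t)$ and independent randomization.
3. $M_n=\sum_{t<n}A_t$ counts admissions, and $V_n=\sum_{t<n}\mathbf 1\{N_t<k,A_t=0\}$ counts *voluntary rejections*. The *greedy* policy admits whenever it can, and makes $M_n^{\rm gr}$ admissions.
4. $S_j$ is the service time of the $j$-th admitted job. A service law $F$ has survival function $\bar F(x)=F((x,\infty))$, mean $m(F)$, and gap $\Delta(F)=|R-c\,m(F)|$.
5. $\mathcal M_{\rm all}$ is the set of all laws on $(0,\infty)$ with finite mean. The dispatcher knows a *model* $\mathcal M\subseteq\mathcal M_{\rm all}$, whose profitable part is $\mathcal M_+=\{G\in\mathcal M:m(G)<\theta\}$.
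6. $\mathcal G$ is the closure of $\{\bar G:G\in\mathcal M_+\}$ in the topology of pointwise convergence on $[0,\infty)$. Each $g\in\mathcal G$ is nonincreasing, with $g(0)=1$ and $\int_0^\infty g\le\theta$ (Lemma A.1). We identify a law with its survival function.
7. $L=\min\{i\ge1:\sigma_i\ge S_1\}$ is the first arrival to find that a job admitted at time $0$ has left. Given the arrival times, its mass function under $g$ is $\phi_g(i)=g(\sigma_{i-1})-g(\sigma_i)$. For inter-arrival law $H$, define the *censored divergence*

$$
D^H(F\,\|\,g)=\mathbb E\sum_{i\ge1}\phi_F(i)\log\frac{\phi_F(i)}{\phi_g(i)}\in[0,\infty].
$$

**Assumption 1.1 (GI/GI/k/k system).** The following hold throughout.

(A1) The $T_t$ are i.i.d. with law $H$ on $(0,\infty)$. The $S_j$ are i.i.d. with law $F\in\mathcal M$. The two sequences are independent.

(A2) $\mathcal M_+$ is nonempty and has a countable subset $\mathcal G_0$ that is dense in $\mathcal G$.

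The countable subset serves only to make suprema measurable. It exists for $\mathcal M_{\rm all}$ and for every model of continuous laws (Lemma A.1).

**Lemma 1.2 (Comparison with greedy).** *Run a policy and the greedy policy on the same sequences $(T_t)$ and $(S_j)$. Then $M_n\le M_n^{\rm gr}$ on every path, and $\mathbb E[M_n^{\rm gr}-M_n]\le\mathbb E[V_n]$.*

The proof is in Appendix A. Since $\{M_n\ge j\}$ is independent of $S_j$, the expected reward is $(R-c\,m(F))\mathbb E[M_n]$. Thus greedy is optimal when $m(F)<\theta$, and rejecting everything is optimal when $m(F)>\theta$.

**Definition 1.3 (Expected regret).** *The expected reward lost by a policy $\pi$ is*

$$
\mathrm{Reg}(n,\pi;F)=\begin{cases}\Delta(F)\,\mathbb E_F^\pi[M_n],& m(F)\ge\theta,\\ \Delta(F)\,\mathbb E_F^\pi[M_n^{\rm gr}-M_n],& m(F)<\theta.\end{cases}
$$

Up to the factor $\Delta$, this is the regret of Adler et al. [2022]. Singh et al. [2026] place an absolute value inside the expectation. Their definition equals ours when service times are coupled in order of admission, as here. It is at least ours under any coupling, so our lower bounds also apply to it.

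## 2 REGRET LOWER BOUND IN THE REJECT-OPTIMAL REGIME

This section holds for every $H$. The policy may know $H$ and may depend on $n$.

**Definition 2.1 (Efficient policies).** *A policy is* uniformly efficient *if $\mathrm{Reg}(n,\pi;F)=o(n^a)$ for all $F\in\mathcal M$ and $a>0$. It is* strongly efficient *if, in addition, $\sup_{G\in\mathcal M_+}\mathrm{Reg}(n,\pi;G)/\Delta(G)=o(n^a)$ for all $a>0$.*

**Theorem 2.2 (Instance-dependent lower bound).** *Let $F\in\mathcal M$ have $m(F)>\theta$, and put*

$$
K(F)=\inf_{G\in\mathcal M_+}D^H(F\,\|\,G),\qquad K_0(F)=\inf_{g\in\mathcal G}D^H(F\,\|\,g).
$$

*Every uniformly efficient policy satisfies*

$$
\liminf_{n\to\infty}\frac{\mathrm{Reg}(n,\pi;F)}{\log n}\ge\frac{\Delta(F)}{K(F)}.
$$

*Every strongly efficient policy satisfies the same bound with $K_0(F)$ in place of $K(F)$.*

Neither constant depends on $k$. They coincide for every convex model, including $\mathcal M_{\rm all}$, and for the exponential model. Three cases with Poisson arrivals illustrate the bound. These claims are proved in Appendix B.3.

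1. **Known exponential shape.** If $\mathcal M$ consists of the exponential laws, the bound is exactly (1).

2. **Unknown shape.** If $\mathcal M=\mathcal M_{\rm all}$, then $K(F)\le\log(m(F)/\theta)$. At every exponential $F$, the coefficient $\Delta/K$ strictly exceeds the one in (1). As $\mu\downarrow0$ it diverges, while the coefficient in (1) tends to $R$.

3. **Constant service times.** If $\mathcal M=\mathcal M_{\rm all}$ and every job lasts $s>\theta$, then
$$
\frac{\Delta(F)}{K(F)}=\frac{cs-R}{(1-e^{-\lambda s})\log(cs/R)}.
$$

**Proof Strategy:** Under $F$, an efficient policy usually admits few jobs. Under a profitable law, this must have probability at most about $1/n$ (Lemma 2.3). Each admission contributes at most $D^H$ to the divergence between the two systems, even if departing jobs are identified (Lemma 2.4).

*Proof of Theorem 2.2.* Fix $a\in(0,1)$ and let $\mathcal E_n=\mathcal T_n\cap\{M_n\le n^a\}$, with $\mathcal T_n$ from Lemma 2.3. Efficiency and Markov's inequality give $\mathbb P_F^\pi(\mathcal E_n)\to1$.

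For a uniformly efficient policy and $g\in\mathcal M_+$, Lemma 2.3 gives

$$
\mathbb P_g^\pi(\mathcal E_n)=O(n^{a-1}).\tag{2}
$$

For a strongly efficient policy, (2) is uniform over $\mathcal M_+$. It therefore extends to every $g\in\mathcal G$ by Lemma 2.4(ii).

In either case, take such a $g$ with $D^H(F\|g)<\infty$. Lemma 2.4(i), data processing, and the inequality $d(x\|y)\ge x\log(1/y)-\log2$ yield

$$
\mathbb E_F^\pi[M_n]\,D^H(F\|g)\ge d\big(\mathbb P_F^\pi(\mathcal E_n)\,\|\,\mathbb P_g^\pi(\mathcal E_n)\big)\ge(1-a-o(1))\log n.
$$

Divide by $\log n$, let $n\to\infty$ and then $a\downarrow0$, and optimize over $g$. □

### SUPPORTING TECHNICAL LEMMAS

Both lemmas are proved in Appendix B.

**Lemma 2.3 (Cost of admitting few jobs).** *There are constants $\beta,C>0$, depending only on $(H,\theta)$, and events $\mathcal T_n$ determined by $T_1,\dots,T_{n-1}$ with $\mathbb P(\mathcal T_n)\to1$, such that*

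$$
\mathbb P_G^\pi(\mathcal T_n\cap\{M_n\le b\})\le\frac Cn\Big(b+\frac{\mathrm{Reg}(n,\pi;G)}{\Delta(G)}\Big)
$$

*for every policy, every $G\in\mathcal M_+$, and every integer $0\le b\le\beta n$.*

**Lemma 2.4 (Divergence bound).** *For each policy and each $g\in\mathcal G$ there is a law $\mathbb P_g^\pi$ of $\mathcal H_n$, which is the usual one when $g\in\mathcal M_+$, such that:*

*(i) $\mathrm{KL}(\mathbb P_F^\pi\|\mathbb P_g^\pi)\le\mathbb E_F^\pi[M_n]\,D^H(F\|g)$;*

*(ii) $\mathbb P_g^\pi(\mathcal E)\le\sup_{G\in\mathcal M_+}\mathbb P_G^\pi(\mathcal E)$ for every event $\mathcal E$ determined by $\mathcal H_n$.*

## 3 ANYTIME ACHIEVABILITY

To meet the lower bound, almost every job admitted in the reject-optimal regime will be served alone. To keep the regret bounded in the other regime, the policy must gather evidence *before* it isolates jobs. One parameter controls both requirements.

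A *cycle with pause $p$* starts at an arrival that finds the system empty. It admits that arrival, rejects the next $p$, and then acts greedily. The first arrival after the pause that finds the system empty starts the next cycle.

Consider a cycle starting at arrival $0$. Let $X^p$ be the first arrival by which some job has departed. This index is observable from the occupancies. Before it, the admitted arrivals are those in

$$
J_p=\{0\}\cup\{p+1,\dots,p+k-1\}.
$$

Given the arrival times, $X^p$ therefore has survival and mass functions

$$
\Phi^p_g(i)=\prod_{a\in J_p,\ a<i}g(\sigma_i-\sigma_a),\qquad \phi^p_g(i)=\Phi^p_g(i-1)-\Phi^p_g(i)\tag{3}
$$

under $g$. These formulas require neither $H$ nor the identity of the departing job. We also allow $p=\infty$, with $J_\infty=\{0\}$, so that $X^\infty=L$ and $\phi_g^\infty=\phi_g$. For $\delta\in(0,1)$, define the smoothed mass function

$$
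\phi^p_{g,\delta}(i)=(1-\delta)\,\phi^p_g(i)+\frac{\delta}{i(i+1)}.
$$

Let $\mathcal Q$ be the set of laws with finitely many positive rational atoms and rational weights. Enumerate as $(Q_r,\delta_r)_{r\ge1}$ all pairs consisting of a law in $\mathcal Q$ and a rational in $(0,1)$.

Suppose cycle $j$ starts at arrival $t_j$, uses pause $p_j$, and first detects a departure at arrival $t_j+X_j$. Measuring times from the start of that cycle, set

$$
\ell_j(g)=\phi_g^{p_j}(X_j),\qquad q_{r,j}=\phi^{p_j}_{Q_r,\delta_r}(X_j).
$$

The evidence against profitability is $W_0=1$ and

$$
W_j=\frac{\sum_{r=1}^j2^{-r}\prod_{l\le j}q_{r,l}}{\sup_{g\in\mathcal G_0}\prod_{l\le j}\ell_l(g)}\in(0,\infty].\tag{4}
$$

By continuity, the supremum is unchanged if it is taken over $\mathcal G$.

**Definition 3.1 (Horizon-free policy $\pi^{\rm pause}$).** *Fix $\varepsilon>0$. Starting at $t_1=0$, run cycles $j=1,2,\dots$ with pauses*

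$$
p_j=\Big\lfloor\min\Big\{\frac{\varepsilon\,W_{j-1}}{j(j+1)},\ e^{j^2}\Big\}\Big\rfloor.
$$

The cap only keeps the pauses finite. Let $\mathcal F_{j-1}$ denote the history at arrival $t_j$. On $\{t_j<\infty\}$, the later inter-arrival times and the unused service times are fresh i.i.d. sequences. Given $\mathcal F_{j-1}$, cycle $j$ is thus distributed as a cycle started at arrival $0$ with pause $p_j$.

### 3.1 CASE 1: ACCEPTING IS OPTIMAL

**Theorem 3.2 (Accept-optimal regime).** *For every $H$, every $G\in\mathcal M_+$ and every $n$,*

$$
\mathrm{Reg}(n,\pi^{\rm pause};G)\le\varepsilon\,\Delta(G).
$$

**Proof Strategy:** Voluntary rejections occur only during pauses. Under a profitable law the evidence has mean at most one, so the expected pauses are summable.

*Proof.* Fix $r$. Conditioning on the arrival times and using (3), we have on $\{t_j<\infty\}$

$$
\mathbb E_G\Big[\frac{q_{r,j}}{\ell_j(G)}\,\Big|\,\mathcal F_{j-1}\Big]=\mathbb E\Big[\sum_{i:\,\phi_G^p(i)>0}\phi^p_{Q_r,\delta_r}(i)\Big]_{p=p_j}\le1.
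$$

By induction, $\mathbf 1\{t_{j+1}<\infty\}\prod_{l\le j}q_{r,l}/\ell_l(G)$ has mean at most one. The denominator of (4) is at least $\prod_{l\le j}\ell_l(G)$, so $\mathbb E_G[W_j\mathbf 1\{t_{j+1}<\infty\}]\le1$. Hence

$$
\mathbb E_G[V_n]\le\sum_{j\ge1}\mathbb E_G[p_j\mathbf 1\{t_j<\infty\}]\le\sum_{j\ge1}\frac{\varepsilon}{j(j+1)}=\varepsilon.
$$

Now apply Lemma 1.2. □

### 3.2 CASE 2: REJECTING IS OPTIMAL

Say that $H$ has *short gaps* if $H((0,x])>0$ for every $x>0$. Such an $H$ may have atoms, bounded support or infinite mean.

**Theorem 3.3 (Reject-optimal regime).** *Suppose $H$ has short gaps. For every $F\in\mathcal M$ with $m(F)>\theta$, we have $K_0(F)>0$ and*

$$
\lim_{n\to\infty}\frac{\mathrm{Reg}(n,\pi^{\rm pause};F)}{\log n}=\frac{\Delta(F)}{K_0(F)}.
$$

**Proof Strategy:** The first departure of a cycle is informative whatever the pause, so the evidence grows exponentially. The pauses soon become long enough to isolate each job, and the growth rate then rises to $K_0(F)$. After about $(\log n)/K_0(F)$ cycles, a single pause outlasts the horizon.

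**Supporting Technical Lemmas.** Both lemmas assume short gaps. They are proved in Appendices C and D.

**Lemma 3.4 (Emptying time).** *There is a constant $C_0=C_0(H,F,k)$ with the following property. Suppose the greedy policy starts at arrival $0$ with all residual service times at most $z$. Then the index $\tau$ of the first arrival that finds the system empty satisfies $\mathbb E[\tau]\le C_0(1+z)$.*

The customary condition for a multi-server queue to empty is $\mathbb P(S_1<T_1)>0$ [Whitt, 1972]. Lemma 3.4 does not require it. In particular, all cycles are almost surely finite.

**Lemma 3.5 (Growth of the pauses).** *If $m(F)>\theta$, then $K_0(F)>0$, and for every $0<\kappa<K_0(F)$,*

$$
\sum_{j\ge1}\mathbb P_F(p_j<e^{\kappa j})<\infty.
$$

*Proof of Theorem 3.3.* Fix $0<\kappa<K_0(F)$. Since $t_{j+1}>p_j$, the event $\{t_{j+1}<n\}$ implies $p_j<e^{\kappa j}$ whenever $j\ge(\log n)/\kappa$. By Lemma 3.5,

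$$
\sum_{j\ge1}\mathbb P_F(t_j<n)\le\frac{\log n}{\kappa}+O(1).\tag{5}
$$

A cycle with pause $p$ admits only one job unless $L>p+1$. In that case its greedy phase starts with one job, whose residual service time is at most $S_1$. By Lemma 3.4, the cycle makes at most $1+w(p)$ admissions in expectation, where

$$
w(p)=C_0\,\mathbb E_F\big[(1+S_1)\mathbf 1\{L>p+1\}\big].
$$

Because $m(F)<\infty$, the function $w$ decreases to zero. For any fixed $p$,

$$
\mathbb E_F[M_n]\le(1+w(p))\sum_j\mathbb P_F(t_j<n)+w(0)\sum_j\mathbb P_F(p_j<p).
$$

The last sum is finite by Lemma 3.5. Insert (5), divide by $\log n$, and let $n\to\infty$. Then let $p\to\infty$ and $\kappa\uparrow K_0(F)$. This proves the upper bound.

Together with Theorem 3.2, the upper bound shows that $\pi^{\rm pause}$ is strongly efficient. Theorem 2.2 supplies the matching lower bound. □

**Remark 3.6 (Computation).** For $\mathcal M_{\rm all}$, the denominator of (4) reduces to a finite convex program. Let $0=x_0<x_1<\dots<x_d$ be the ages appearing in the likelihood, and put $y_i=-\log g(x_i)$. The constraints are $0\le y_1\le\dots\le y_d$ and $\sum_i(x_i-x_{i-1})e^{-y_i}\le\theta$. By (3), each $\log\ell_j$ has the form $-u+\log(1-e^{-v})$ with $u,v$ linear in $y$, and is therefore concave.

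## 4 LEARNABLE ARRIVAL PROCESSES

For the unrestricted model, the preceding results settle every renewal arrival process.

**Theorem 4.1 (Dichotomy).** *Let $\mathcal M=\mathcal M_{\rm all}$ and $k\ge1$.*

*(a) Suppose $H$ has short gaps. If $m(F)<\theta$, the regret of $\pi^{\rm pause}$ is at most $\varepsilon\Delta(F)$. If $m(F)>\theta$, it equals*

$$
\frac{(c\,m(F)-R)\,(1+o(1))\log n}{\inf_{G:\,m(G)<\theta}D^H(F\,\|\,G)}.
$$

*The denominator is positive and finite, and no uniformly efficient policy has a smaller coefficient at any $F$.*

*(b) If $H$ does not have short gaps, there are two service laws $F,G$ such that every policy satisfies $\mathrm{Reg}(n,\pi;F)+\mathrm{Reg}(n,\pi;G)=\Omega(n)$.*

*Proof.* Part (a) combines Theorems 2.2, 3.2 and 3.3 with $K_0(F)=K(F)\le\log(m(F)/\theta)$ from Appendix B.3.

For (b), choose $a\in(0,\theta)$ with $H((0,a])=0$, and put $y=2\theta-a/2$. Let $F$ be uniform on $\{3a/4,y\}$ and $G$ uniform on $\{a/4,y\}$. Their means are $\theta+a/8$ and $\theta-a/8$. Under either law, a short job leaves before the next arrival, so the histories have the same distribution. Hence

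$$
\mathrm{Reg}(n,\pi;F)+\mathrm{Reg}(n,\pi;G)=\frac{ca}{8}\,\mathbb E_G[M_n^{\rm gr}].
$$

Apply Lemma 2.3 with $b=0$ to the policy that rejects everything. It gives $\mathbb E_G[M_n^{\rm gr}]\ge n\,\mathbb P(\mathcal T_n)/C$. □

## 5 CONCLUSION AND FUTURE WORK

When inter-arrival times can be arbitrarily short, the exact logarithmic cost of learning in a loss system can be attained without knowing the horizon or the form of either distribution. The anonymity of departures costs nothing to first order, while ignorance of the service shape can cost an unbounded factor.

Our reject-regime guarantee is asymptotic and pointwise in $(F,H)$. We give no rate for its $o(\log n)$ term, which may be large in heavy traffic. Quantifying that term, and treating heterogeneous servers or dependent arrivals, are natural next steps.

## A PRELIMINARY RESULTS

**Lemma A.1.**

*(i) $\mathcal G$ is compact. Each $g\in\mathcal G$ has decreasing open neighborhoods $O_u(g)$, $u\ge1$, such that any sequence $g_u\in O_u(g)$ converges pointwise to $g$. In particular, $g$ is the limit of a sequence in $\mathcal M_+$, and $\int g\le\theta$.*

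*(ii) Every $F\in\mathcal M_{\rm all}$ is a pointwise limit of laws $Q^{(u)}\in\mathcal Q$ with $m(Q^{(u)})\le m(F)+1/u$. The countable set in (A2) exists for $\mathcal M_{\rm all}$ and for every model of continuous laws.*

*(iii) $\mathbb E_F[L]<\infty$.*

*Proof.* (i) Compactness follows from Tychonoff's theorem. Enumerate the positive rationals and the discontinuities of $g$ as $x_1,x_2,\dots$, and set

$$
O_u(g)=\{g'\in\mathcal G:|g'(x_i)-g(x_i)|<1/u\text{ for all }i\le u\}.
$$

A sequence $g_u\in O_u(g)$ converges at every $x_i$. By monotonicity it also converges at every continuity point of $g$. Each $O_u(g)$ meets $\mathcal M_+$, and Fatou's lemma gives the integral bound.

(ii) Let $\bar Q^{(u)}(x)$ equal $1$ for $x<1/u$, and $u^{-1}\lfloor u\bar F((\lfloor ux\rfloor+1)/u)\rfloor$ otherwise. Right-continuity gives convergence, and $\bar Q^{(u)}\le\bar F$ on $[1/u,\infty)$ gives the bound on the mean. For $\mathcal M_{\rm all}$ we may thus take $\mathcal G_0=\mathcal Q\cap\mathcal M_+$. Any set of continuous survival functions is separable in the supremum norm.

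(iii) Choose $x>0$ with $\mathbb P(T_1\ge x)>0$. The job has left once $\lceil S_1/x\rceil$ gaps of length at least $x$ have occurred. Hence $\mathbb E[L]\le(1+m(F)/x)/\mathbb P(T_1\ge x)$. □

### A.1 PROOF OF LEMMA 1.2

We use a standard sample-path comparison. Take two systems with the same arrivals and the same list of service times for newly admitted jobs. Suppose the first is greedy, and its initial jobs are a subset of those of the second. We claim that its $j$-th admission is no later than that of the second.

Assume this for all smaller indices, and let the second system make its $j$-th admission at arrival $t$. The first has made at least $j-1$ admissions before $t$. If it has made exactly $j-1$, every job it holds at $t$ has a counterpart still present in the second system. It therefore has a free server and admits. This proves the claim, and hence $M_n\le M_n^{\rm gr}$.

Next let $\pi_t$ follow $\pi$ before arrival $t$ and act greedily from $t$ on. The paths of $\pi_t$ and $\pi_{t+1}$ agree unless $\pi$ rejects voluntarily at $t$. On that event, condition on the arrivals, the randomization, and the service times already used. Policy $\pi_t$ gains one admission at $t$ and reaches arrival $t+1$ with a superset of the jobs of $\pi_{t+1}$. Both then act greedily with fresh i.i.d. service times. By the claim, $\pi_t$ makes no more later admissions in expectation. Thus

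$$
\mathbb E^{\pi_t}[M_n]-\mathbb E^{\pi_{t+1}}[M_n]\le\mathbb P^\pi(N_t<k,A_t=0).
$$

Sum over $t<n$. □

## B PROOFS FOR SECTION 2

### B.1 PROOF OF LEMMA 2.3

Choose $x>0$ with $4\rho:=\mathbb P(T_1\ge x)>0$. Let $\mathcal T_n$ be the event that at least $3\rho n$ of $T_1,\dots,T_{n-1}$ are at least $x$. Then $\mathbb P(\mathcal T_n)\to1$.

If greedy blocks arrival $t$, some job is in service throughout $(\sigma_{t-1},\sigma_t]$. So on $\mathcal T_n$,

$$
x\,(3\rho n-M_n^{\rm gr})\le\sum_{j\le M_n^{\rm gr}}S_j.\tag{B.1}
$$

Put $2\beta=\min\{\rho,\rho x/(2\theta)\}$, and define

$$
B_1=\Big\{\sum_{j\le b}S_j<\rho xn\Big\},\qquad B_2=\Big\{\sum_{b<j\le2\beta n}S_j<\rho xn\Big\}.
$$

Markov's inequality gives $\mathbb P_G(B_1^c)\le b\theta/(\rho xn)$ and $\mathbb P_G(B_2)\ge1/2$. On $\mathcal T_n\cap B_1\cap B_2$ we have $M_n^{\rm gr}>2\beta n$. Otherwise the left side of (B.1) would be at least $2\rho xn$, and the right side would be smaller.

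The event $\mathcal E=\mathcal T_n\cap\{M_n\le b\}$ is determined by the arrivals, the randomization, and $S_1,\dots,S_b$. Hence $\mathcal E\cap B_1$ is independent of $B_2$. Since $M_n^{\rm gr}\ge M_n$ everywhere,

$$
\mathbb E_G[M_n^{\rm gr}-M_n]\ge\frac{\beta n}{2}\Big(\mathbb P_G(\mathcal E)-\frac{b\theta}{\rho xn}\Big).
$$

Rearranging proves the lemma. □

### B.2 PROOF OF LEMMA 2.4

Let $\Xi$ consist of all arrival times and the policy's randomization. Put $L_t=0$ if arrival $t$ is rejected. Otherwise, let $t+L_t$ be the first arrival to find that this job has left.

The variables $\Xi,L_0,\dots,L_{t-1}$ determine $N_t$ and $A_t$. Given them, if $A_t=1$, the mass function of $L_t$ is

$$
g(\sigma_{t+i-1}-\sigma_t)-g(\sigma_{t+i}-\sigma_t),\qquad i\ge1.
$$

This recursion defines a law of $(\Xi,L_0,\dots,L_{n-1})$ for every $g\in\mathcal G$, and hence a law $\mathbb P^\pi_g$ of $\mathcal H_n$.

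By the chain rule, the divergence between the enlarged laws under $F$ and $g$ is $\sum_{t<n}\mathbb E_F[A_tD_t]$, where $D_t$ is the divergence between the two conditional mass functions. The variable $D_t$ depends only on $T_{t+1},T_{t+2},\dots$. It is therefore independent of $A_t$, and its mean is $D^H(F\|g)$. Data processing gives (i).

For (ii), take $G_u\in\mathcal M_+$ converging pointwise to $g$. Given $\Xi$, the probability of each value of $(L_0,\dots,L_{n-1})$ converges. Fatou's lemma gives $\mathbb P_g^\pi(\mathcal E)\le\liminf_u\mathbb P_{G_u}^\pi(\mathcal E)$. □

### B.3 EVALUATION OF THE CONSTANT

Write $[x]$ for the point mass at $x$.

*Convex models.* Let $G_u\in\mathcal M_+$ converge to $g\in\mathcal G$. For small $v>0$, the law $G'=(1-v)G_1+vF$ lies in $\mathcal M_+$. So does $G_u'=(1-\delta)G_u+\delta G'$. The variable $\log(\phi_F(L)/\phi_{G_u'}(L))$ is bounded above by $-\log(\delta v)$. The reverse Fatou lemma gives

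$$
K(F)\le D^H(F\|g)-\log(1-\delta).
$$

Letting $\delta\downarrow0$ and optimizing over $g$ shows that $K=K_0$.

*The exponential model.* Here $\mathcal G$ corresponds to the rates $\nu\in[1/\theta,\infty]$. The chain rule for the indicators $\mathbf 1\{L>i\}$ gives

$$
D^H(\mathrm{Exp}(\mu)\|\mathrm{Exp}(\nu))=\frac{\mathbb E\,d(e^{-\mu T_1}\|e^{-\nu T_1})}{1-\mathbb E\,e^{-\mu T_1}}.
$$

For $\nu\ge\mu$, the integrand is continuous and increasing in $\nu$, and is at most $\nu/\mu$. So $K$ and $K_0$ both equal the value at $\nu=1/\theta$. For Poisson arrivals the denominator is $\mu/(\lambda+\mu)$, which yields (1). As $\mu\downarrow0$, the numerator tends to $1/(\lambda\theta)$ by domination with $T_1/\theta$. The coefficient in (1) thus tends to $c\theta=R$.

*The unrestricted model.* For $v<\theta/m(F)$ and small $x$, the law $G=vF+(1-v)[x]$ is profitable, and $D^H(F\|G)\le\log(1/v)$. Hence $K(F)\le\log(m(F)/\theta)$.

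Now let arrivals be Poisson, and let $U$ be the last arrival time before $s$. It has an atom $e^{-\lambda s}$ at zero and the increasing density $\lambda e^{-\lambda(s-u)}$ on $(0,s)$.

For $F=[s]$ and any profitable $G$, we have $\phi_F(L)=1$ and $\phi_G(L)\le\bar G(U)$. Chebyshev's integral inequality gives

$$
\mathbb E[\bar G(U)\mid U>0]\le\frac1s\int_0^s\bar G\le\frac\theta s.
$$

By Jensen's inequality, $D^H(F\|G)\ge(1-e^{-\lambda s})\log(s/\theta)$. Conversely, $G=v[s]+(1-v)[x]$ has divergence $\mathbb P(U\ge x)\log(1/v)$. Letting $x\downarrow0$ and then $v\uparrow\theta/s$ gives equality.

Finally, take $F=\mathrm{Exp}(\mu)$ with $\mu<1/\theta$, and put $G^*=\mathrm{Exp}(1/\theta)$. For large $s$, let $G'=v[s]+(1-v)[\theta/4]$ with $v=\theta/(2s)$. This law is profitable. Set $Z=\phi_{G'}(L)/\phi_{G^*}(L)$. Keeping only the inter-arrival interval that contains $s$,

$$
\mathbb E_F[Z]\ge v\mu\theta\,\mathbb E\,e^{(1/\theta-\mu)U}\ge v\mu\theta\,(1-e^{-\lambda})\,e^{(1/\theta-\mu)(s-1)}.
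$$

This exceeds $1$ for large $s$. As $\delta\downarrow0$, monotone convergence gives $\delta^{-1}\mathbb E_F\log(1-\delta+\delta Z)\to\mathbb E_F[Z]-1>0$. For small $\delta$, the profitable law $(1-\delta)G^*+\delta G'$ therefore has strictly smaller divergence from $F$ than $G^*$ has. □

## C PROOF OF LEMMA 3.4

We first construct an arrival pattern that synchronizes the servers, and then apply a standard drift argument. Assign each admitted job to a server that has been idle longest. This does not affect occupancy, and it ensures that an idle server is refilled within $k$ arrivals.

**Step 1: Synchronization.** Fix $z_0>0$. We find $n_0$ and $\rho>0$ such that $\mathbb P(\tau\le n_0)\ge\rho$ whenever all initial residuals are at most $z_0$.

Choose $s>0$ in the support of $F$. By short gaps, there is $b\in(0,s)$ in the support of $H$. Put

$$
P=s+\frac b2,\qquad\eta=\frac b{4(k+4)},\qquad l_0=\Big\lceil\frac{8P}b\Big\rceil,\qquad I=\Big\lceil\frac{z_0}P\Big\rceil+l_0+1.
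$$

Choose $\eta'\in(0,\eta)$ with $H([\eta',\eta])>0$. For $i=1,\dots,I$ in turn, require gaps in $[\eta',\eta]$ until the clock first reaches $iP-b$, followed by one gap in $[b-\eta,b+\eta]$. The $i$-th long gap ends at a time $e_i\in[iP-\eta,iP+2\eta]$, and it contains the window

$$
\mathcal W_i=(iP-b+\eta,\ iP-\eta).
$$

The pattern uses at most $n_0=\lceil(IP+2\eta)/\eta'\rceil$ gaps. Require also that the next $n_0$ service times lie in $[s-\eta,s+\eta]$. Each requirement has conditional probability bounded away from zero. So all of them hold with probability at least some $\rho>0$, whatever the initial state.

On this event, call a server *caught at $i$* if the arrival at $e_i$ finds it idle. A server that finishes a job in $\mathcal W_i$ is caught at $i$.

*A server caught at $i<I$ is caught at $i+1$.* It is refilled during $[iP-\eta,iP+(k+1)\eta]$, which precedes the next long gap. It then finishes within $(k+2)\eta<b/4$ of $iP+s=(i+1)P-b/2$, and so inside $\mathcal W_{i+1}$.

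*Every server is caught at some $i\le I$.* Suppose one is not. Let $y_0\in[0,z_0]$ be its initial residual, and let $y_1,y_2,\dots$ be its later completion times. Its idle periods before $e_I$ involve only gaps of length at most $\eta$, so each lasts at most $k\eta$. Inductively, for $l<l_0$,

$$
s-\eta\le y_{l+1}-y_l\le s+(k+1)\eta,\qquad y_{l+1}\le z_0+(l+1)P\le(I-1)P.
$$

Thus $y_l-lP$ decreases at each step by between $b/4$ and $b/2+\eta$. In $l_0$ steps it decreases by at least $2P$, and so passes a whole translate of $(-b+\eta,-\eta)$ by a multiple of $P$. That interval is longer than any step. Hence some $y_l$ lies in some $\mathcal W_i$, and $0\le y_l\le(I-1)P$ forces $1\le i\le I$. This is a contradiction.

All servers are therefore idle at $e_I$, so $\tau\le n_0$.

**Step 2: Drift.** Let $Z_t$ be the largest residual at arrival $t$, and let $S$ be the next unused service time. Then

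$$
Z_{t+1}\le(\max\{Z_t,S\}-T_{t+1})^+\le Z_t+(S-Z_t)^+-\min\{T_{t+1},Z_t\}.
$$

Since $m(F)<\infty$, there are $z_0,\gamma>0$ such that the conditional drift is at most $-\gamma$ when $Z_t>z_0$. By optional stopping, the expected time to reach $\{Z\le z_0\}$ from level $z$ is at most $z/\gamma$.

From that set, make a trial lasting $n_0$ arrivals. It finds the system empty with probability at least $\rho$, and it ends with $\mathbb E[Z]\le z_0+n_0m(F)$. After a failure, wait to re-enter the set and try again. The expected number of trials is at most $1/\rho$, so

$$
\mathbb E[\tau]\le\frac z\gamma+\frac1\rho\Big(n_0+\frac{z_0+n_0m(F)}\gamma\Big).\qquad\square
$$

## D PROOF OF LEMMA 3.5

Throughout, $H$ has short gaps and $m(F)>\theta$. Build the cycles with pauses $p\in\{0,1,\dots,\infty\}$ from the same inter-arrival and service times, under $F$. Write

$$
\ell^p(g)=\phi_g^p(X^p),\qquad\ell^p(g,\delta)=\phi^p_{g,\delta}(X^p).
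$$

We always have $X^p\le L$, and on $\{L\le p\}$ the first job is served alone. Therefore, for all $g$ and $\delta$,

$$
\ell^p(g)=\ell^\infty(g)\ \text{ and }\ \ell^p(g,\delta)=\ell^\infty(g,\delta)\quad\text{on }\{L\le p\},\tag{D.1}
$$

$$
0\le-\log\ell^p(g,\delta)\le\log\frac{L(L+1)}\delta.\tag{D.2}
$$

The bound in (D.2) is integrable by Lemma A.1(iii). Let $h_p=-\mathbb E\log\ell^p(F)$. Gibbs' inequality, applied given the arrivals, shows that

$$
0\le h_p\le-\mathbb E\log\ell^p(F,\delta)<\infty.
$$

By (D.1) and (D.2), the right side converges as $p\to\infty$ to a limit at most $h_\infty-\log(1-\delta)$. Letting $\delta\downarrow0$ gives

$$
\limsup_{p\to\infty}h_p\le h_\infty.\tag{D.3}
$$

### D.1 SUPPORTING TECHNICAL LEMMAS

**Lemma D.1 (Every pause is informative).** *For all $g\in\mathcal G$ and $p\le\infty$,*

$$
D_p(g):=\mathbb E\log\frac{\ell^p(F)}{\ell^p(g)}>0.
$$

*Proof.* The quantity $D_p(g)$ is the mean divergence between $\phi_F^p$ and $\phi_g^p$. If it vanishes, then almost surely $\Phi_F^p(i)=\Phi_g^p(i)$ for all $i$.

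Let $x>0$ be a continuity point of both $\bar F$ and $g$, and let $i$ be the first index with $\sigma_i\ge x$. For each $\eta>0$, short gaps give positive probability to the event that $T_1,\dots,T_i\le\eta$. For small $\eta$, this event implies $i>\max J_p$. It also implies that every age $\sigma_i-\sigma_a$, $a\in J_p$, is within $(1+\max J_p)\eta$ of $x$.

Letting $\eta\downarrow0$ in (3) gives $\bar F(x)^{|J_p|}=g(x)^{|J_p|}$. So $\bar F=g$ almost everywhere, and $m(F)=\int g\le\theta$, a contradiction. □

**Lemma D.2 (The numerator).** *For every $\eta>0$ there is an $r$ such that $\mathbb E\log\ell^p(Q_r,\delta_r)\ge-h_p-\eta$ for all $p$.*

*Proof.* Choose a rational $\delta$ with $-\log(1-\delta)<\eta/2$. Then $\mathbb E\log\ell^p(F,\delta)\ge-h_p-\eta/2$ for all $p$. Take $Q^{(u)}\to F$ as in Lemma A.1(ii). By (D.1), the variable

$$
\sup_p\big|\log\ell^p(Q^{(u)},\delta)-\log\ell^p(F,\delta)\big|
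$$

is almost surely a maximum of finitely many terms, each tending to zero. By (D.2) its mean tends to zero. Choose $u$ making this mean less than $\eta/2$. □

**Lemma D.3 (Finite cover).** *We have $K_0(F)>0$. For each $0<\kappa_1<K_0(F)$ there are integers $r,p_0$, a number $\gamma>0$, finitely many sets $O^i\subseteq\mathcal G_0$ covering $\mathcal G_0$, and integers $u_i\ge1$, such that*

$$
Y^{i,p}=\log\ell^p(Q_r,\delta_r)-\log\max\Big\{\frac1{u_i},\ \sup_{g\in O^i}\ell^p(g)\Big\}
$$

*has mean at least $\gamma$ for all $i,p$, and at least $\kappa_1$ when $p\ge p_0$.*

*Proof.* For $g\in\mathcal G$ and $u\ge1$, define

$$
\Gamma_{g,u}(p)=-h_p-\mathbb E\log\max\Big\{\frac1u,\ \sup_{g'\in O_u(g)\cap\mathcal G_0}\ell^p(g')\Big\}.
$$

On each path, $\ell^p(g')$ is a continuous function of finitely many values of $g'$. By Lemma A.1(i), the maximum decreases to $\ell^p(g)$ as $u\to\infty$. Monotone convergence gives $\Gamma_{g,u}(p)\uparrow D_p(g)$. Also, (D.1), bounded convergence and (D.3) give

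$$
\liminf_{p\to\infty}\Gamma_{g,u}(p)\ge\Gamma_{g,u}(\infty).\tag{D.4}
$$

By Lemma D.1, each $g$ has a $u$ with $\Gamma_{g,u}(\infty)>0$. Since $O_u(g)\cap\mathcal G_0$ is dense in $O_u(g)$, we have $D^H(F\|g')\ge\Gamma_{g,u}(\infty)$ for all $g'\in O_u(g)$. A finite subcover shows that $K_0(F)>0$.

Now fix $\kappa_1<\kappa_2<K_0(F)$. For each $g$, we have $D_\infty(g)\ge K_0(F)$, so some $u$ satisfies $\Gamma_{g,u}(\infty)>\kappa_2$. By (D.4), $\Gamma_{g,u}(p)>\kappa_2$ for all but finitely many $p$. By Lemma D.1, increasing $u$ makes the remaining values positive.

Take a finite subcover of the resulting neighborhoods $O_u(g)$, and intersect its members with $\mathcal G_0$. For this finite family, the numbers $\Gamma_{g,u}(p)$ are all at least some $2\gamma>0$, and they exceed $\kappa_2$ for all $p\ge p_0$, with a common $p_0$. Apply Lemma D.2 with $\eta=\min\{\gamma,\kappa_2-\kappa_1\}$. □

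### D.2 COMPLETION OF THE PROOF

Fix $\kappa<\kappa_1<K_0(F)$ and apply Lemma D.3. Let $Y_l^i$ be the variable $Y^{i,p_l}$ computed from cycle $l$. Since the $O^i$ cover $\mathcal G_0$, definition (4) gives, for $j\ge r$,

$$
\log W_j\ge-r\log2+\min_i\sum_{l\le j}Y_l^i.\tag{D.5}
$$

Put $\xi_l^i=Y_l^i-\mathbb E[Y_l^i\mid\mathcal F_{l-1}]$. By (D.2), $|Y^{i,p}|\le C_1+2\log(L+1)$ for a constant $C_1$. Since $\mathbb E[L]<\infty$, the conditional means of $e^{|\xi_l^i|/2}$ are uniformly bounded. The inequality $e^x\le1+x+x^2e^{|x|}$ then gives a constant $C_2$ with

$$
\mathbb E[e^{-s\xi_l^i}\mid\mathcal F_{l-1}]\le e^{C_2s^2},\qquad0<s\le1/4.
$$

By Chernoff's bound and a union bound over $i$, for each $\eta>0$,

$$
\mathbb P\Big(\min_i\sum_{l\le j}\xi_l^i\le-\eta j\Big)\ \text{ decays exponentially in }j.\tag{D.6}
$$

We apply this twice. First, every conditional mean of $Y_l^i$ is at least $\gamma$. Taking $\eta=\gamma/2$ shows that $\log W_j\ge\gamma j/2-r\log2$ except with exponentially small probability. Hence $\mathbb P(p_j<p_0)$ decays exponentially.

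Second, choose $\eta>0$ with $(1-\eta)\kappa_1-\eta>\kappa$. Except with exponentially small probability, $p_l\ge p_0$ for all $\eta j<l\le j$. On that event, the conditional means of $Y_1^i,\dots,Y_j^i$ sum to at least $(1-\eta)\kappa_1j$. By (D.5) and (D.6),

$$
\log W_j\ge\big((1-\eta)\kappa_1-\eta\big)j-r\log2
$$

except with exponentially small probability. For large $j$, this inequality and Definition 3.1 imply $p_{j+1}\ge e^{\kappa(j+1)}$. The exceptional probabilities are summable, which proves Lemma 3.5. □
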